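# Phantom Principal Components and the Message Rate of Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed PCA architecture of Huang et al., each of $n$ monitors keeps the coordinator's copy of its signal within a slack $\delta$. The analysis treats the filtering errors as independent noise, and we ask how many messages it takes to make its predictions true. For rough Gaussian traffic that mixes $k\ge2$ factors, no bounded rate per monitor suffices. Every local filter, even one with randomization, prediction and delayed feedback, creates a $(k+1)$-th principal component with variance of order $n$. For rank-$k$ traffic and filters that hold their value between messages, we determine the tradeoff with its sharp constant. On Ornstein–Uhlenbeck traffic, $R/\delta^2$ messages per monitor per unit time can reduce this phantom eigenvalue to $n\,e^{-(4\pi+o(1))R^2}$ plus a noise floor, and the constant $4\pi$ cannot be improved. The predicted eigen-error therefore costs $R\sim\sqrt{\log n/(8\pi)}$. We obtain the corresponding law for every Hölder exponent in $(0,1)$.

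## 1 Introduction

Network-wide anomaly detection rests on the observation that normal traffic lies near a low-dimensional subspace, so that anomalies stand out in the residual [10]. Huang, Nguyen, Garofalakis, Jordan, Joseph and Taft [6] proposed a way to use this observation without centralizing every measurement. A monitor stays silent while its signal remains within $\delta$ of the coordinator's copy, and the coordinator runs PCA on the copies. With the errors modeled as independent noise, their bound on the root-mean-square eigenvalue error tends to $\delta^2/3$ for long windows, whatever the size of the network.

A filtering error, however, is a function of the signal. Links that carry the same flows make correlated errors, and $n$ small correlated errors can add up to a principal component. We call such a component a *phantom*. A better filter might be expected to avoid it. This raises our question: *what does it cost to filter low-rank traffic locally without creating a new principal component?*

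We show that the cost per monitor must grow with the network, and we determine its asymptotics. The optimal filter smooths its signal linearly and then applies a dithered quantizer. The converse rests on a rigidity property: if the filtered data have no phantom, then every large group of monitors acts, on average, as a linear filter. A linear filter has Gaussian error, and keeping a Gaussian error inside a hard slack is expensive.

**Prior Work.** The tradeoff between messages and mean-square error for a single source is well understood. Åström and Bernhardsson [2] compared threshold sampling with periodic sampling. Guo and Kostina [5] proved threshold rules optimal for a class of Markov sources that includes the Ornstein–Uhlenbeck process. That criterion does not see correlations between monitors, and our converse shows that these optimal rules create phantoms.

Dither is the classical way to make quantization error independent of the input [14]. Dirksen, Maly and Rauhut [3] use it for near-minimax covariance estimation, controlling a clipping bias by a Gaussian tail bound as we do. They transmit every sample, whereas dithering a rough path directly triggers infinitely many messages.

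Spurious factors caused by particular nonlinearities are familiar in psychometrics [12], and the damage done by data compression to multivariate models has been studied empirically [7]. We know of no earlier bound showing that a phantom is unavoidable for all filters of a given rate. The tensor inequality in Lemma 6 is the one underlying optimal quantum cloning [15].

**Organization.** Section 2 gives the model. Section 3 states the results, and Section 4 evaluates the constants and examines the hypotheses. Section 5 concludes. The two theorems are proved in the appendix.

## 2 Problem description and background

**Traffic.** Fix $H\in(0,1)$. Let $g(v)=\Gamma(2H)^{-1/2}v^{H-1/2}e^{-v/2}$ for $v>0$, and $g(v)=0$ otherwise. Monitor $M_i$ observes the $i$-th coordinate of

$$Y(t)=\int_{-\infty}^t g(t-t')\,dB(t'),$$

where $B$ is a Brownian motion in $\mathbb R^n$ with covariance $\Sigma$ and $\Sigma_{ii}=1$. This is the stationary Matérn process. It has $\operatorname{Cov}Y(t)=\Sigma$, and an increment of $Y_i$ over time $u$ has standard deviation $\|g-g(\cdot-u)\|=O(u^H)$. For $H=1/2$ it is the Ornstein–Uhlenbeck process $dY=-\frac12Y\,dt+dB$.

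**Protocols.** A protocol runs on a window $[0,m]$, where $m$ is a positive integer, and may use a shared random seed $\omega$ independent of $Y$. It produces message times and a jointly measurable copy $\hat Y=Y+W$. Fix a slack $\delta>0$ and a feedback latency $\tau\in(0,1]$. We require:

1. *Slack.* $|W_i(t)|\le\delta$ for all $i$ and $t$.
2. *Locality.* $\hat Y_i(t)$ is a function of $\omega$, of $Y_i$ up to time $t$, and of the whole vector $Y$ up to time $t-\tau$.

Thus monitors may know $\Sigma$, run different filters, and receive unlimited free feedback after a delay $\tau$.

A protocol is *holding* if $\hat Y_i(t)=\hat Y_i(t-u)$ whenever $M_i$ is silent during $(t-u,t]$. An example is the *send-on-delta* filter, which resets the copy to the current value whenever the error reaches $\delta$.

More generally, a protocol is *predictive* if, for $u\le\min(t,\tau)$, silence during $(t-u,t]$ implies that $\hat Y_i(t)$ equals a forecast. The forecast may be any measurable function of $t,u,\omega$ and of $Y$ up to time $t-u$.

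The *rate* $r$ is the expected number of messages in $(0,m]$ divided by $nm$. The *load* is $R=r\delta^{1/H}$.

**The coordinator's spectrum.** We study the expected covariance matrix

$$\hat\Sigma=\frac1m\int_0^m\mathbb E\,\hat Y(t)\hat Y(t)^T\,dt .$$

Let $\lambda_j$ and $\hat\lambda_j$ be the eigenvalues of $\Sigma$ and $\hat\Sigma$ in decreasing order. The eigen-error of [6] is $\epsilon_{eig}=(\frac1n\sum_j(\hat\lambda_j-\lambda_j)^2)^{1/2}$. Independent errors uniform on $[-\delta,\delta]$ would give

$$\hat\Sigma=\Sigma+\tfrac{\delta^2}{3}I,\qquad \epsilon_{eig}=\delta^2/3. \tag{1}$$

This value is also the limit of the bound $Tol_F/m$ of [6, Eq. (3)] as $m\to\infty$.

**Mixing of factors.** Let $A$ be an $n\times k$ loading matrix with unit rows $a_i$, where $k\ge2$. Write $\Pi_i=I-a_ia_i^T$, and $J^\circ=J-\frac{\operatorname{tr}J}{k}I$ for a $k\times k$ matrix $J$. We call $A$ *$\gamma$-irreducible* if

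$$\frac1n\sum_{i=1}^n|\Pi_iJa_i|^2\ge\gamma\|J^\circ\|_F^2\quad\text{for all }J. \tag{2}$$

This holds for some $\gamma>0$ exactly when only scalar matrices have every $a_i$ as an eigenvector. For example, suppose a third of the links carry one flow, a third carry another, and a third carry both. The rows are $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$, and one can take $\gamma=(2-\sqrt2)/6$.

## 3 The cost of removing phantom components

### 3.1 Overview of our approach

Suppose a linear smoother of $Y_i$ has error with standard deviation $s$. It leaves the slack with probability about $e^{-\delta^2/2s^2}$, and the corrections needed on this event are nonlinear. To keep their effect on each covariance below $e^{-L}$, we need $s\approx\delta/\sqrt{2L}$.

A smoother this accurate must move quickly. Let $\kappa(s)$ be the least possible standard deviation of its velocity. Its mean speed is then $\sqrt{2/\pi}\,\kappa(s)$, while one message moves the copy by at most about $2\delta$. This suggests the rate $\kappa(s)/(\delta\sqrt{2\pi})$.

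Computing $\kappa$ (Lemma 4) turns this rate into the load

$$\mathcal R(L)=\sqrt{\frac{HG}{2\pi}}\,\bigl(2(1-H)GL\bigr)^{\frac{1-H}{2H}},\qquad G=\frac{\Gamma(H+\frac12)^2\,(1+\sin\pi H)}{2\,\Gamma(2H)\sin\pi H}. \tag{3}$$

For $H=1/2$ we have $G=1$ and $\mathcal R(L)=\sqrt{L/(4\pi)}$.

### 3.2 Matching bounds on the message rate

**Theorem 1 (filter).** *Fix $H$, $\delta$ and $\varepsilon>0$. There are $L_0$ and $d_0<\delta^2/3$ such that, for every $L\ge L_0$, there is a holding filter of load at most $(1+\varepsilon)\mathcal R(L)$ with the following property. If each monitor runs an independently randomized copy, then*

$$\hat\Sigma=\Sigma+dI+\Delta,\qquad 0\le d\le d_0,\qquad \max_{i,j}|\Delta_{ij}|\le e^{-L}.$$

*The filter uses no feedback and does not depend on $n$, $m$ or $\Sigma$.*

**Theorem 2 (converse).** *Fix $H,\delta,\tau,k,\gamma$, together with $\rho\in(0,1]$ and $\varepsilon>0$. There is an $L_0$ such that the following holds for all $n$, $m$ and $L\ge L_0$. Suppose $\Sigma\succeq\rho AA^T$ for a $\gamma$-irreducible $A$. Then every holding protocol with $\hat\lambda_{k+1}\le ne^{-L}$ has load*

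$$R\ge(1-\varepsilon)\,\rho^{1/(2H)}\,\mathcal R(L).$$

*For predictive protocols the same bound holds with an additional factor $\theta_H>0$ that depends only on $H$. One can take $\theta_{1/2}=1/2$.*

The parameter $\rho$ allows for residual traffic on top of the $k$ factors. When $\rho=1$, the bounds for holding protocols match. In particular, for rank-$k$ Ornstein–Uhlenbeck traffic, the best holding protocols of load at most $R$ satisfy

$$n\,e^{-(4\pi+o(1))R^2}\le\hat\lambda_{k+1}\le\frac{\delta^2}{3}+n\,e^{-(4\pi-o(1))R^2}\qquad(R\to\infty),$$

uniformly in $n$ and $m$.

### 3.3 Effects on eigen-error and detection

The detector compares the residual energy with the threshold of Jackson and Mudholkar [8]. That threshold approximates an upper quantile of $\sum_{j>k}\hat\lambda_jZ_j^2$, where the $Z_j$ are independent standard normals. This sum has standard deviation $(2\hat\phi_2)^{1/2}$, where $\hat\phi_2=\sum_{j>k}\hat\lambda_j^2$. For rank-$k$ traffic, (1) predicts $\hat\phi_2\le n\delta^4/9$.

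**Corollary 3.** *Let $\Sigma=AA^T$ with $A$ $\gamma$-irreducible, and let $n\to\infty$ with $H,\delta,\tau,k,\gamma$ fixed.*

*(a) Predictive protocols of bounded load have $\hat\lambda_{k+1}\ge cn$ for a constant $c>0$. Hence $\epsilon_{eig}\ge c\sqrt n$ and $\hat\phi_2\ge c^2n^2$.*

*(b) The least load at which a holding protocol achieves $\hat\lambda_{k+1}\le\delta^2$ is $(1+o(1))\mathcal R(\log n)$.*

*(c) The least load at which a holding protocol achieves $\epsilon_{eig}\le\delta^2/3$ is $(1+o(1))\mathcal R(\frac12\log n)$. The same is true for the requirement $\hat\phi_2\le n\delta^4/9$.*

*Proof.* We have $\hat\lambda_{k+1}^2\le\hat\phi_2\le n\epsilon_{eig}^2$. Apply Theorem 2 with a large constant $L$ for (a), with $L=\log(n/\delta^2)$ for (b), and with $L=\log(3\sqrt n/\delta^2)$ for (c).

For the filter of Theorem 1, the inequalities of Weyl and Mirsky give

$$\hat\lambda_{k+1}\le d_0+ne^{-L},\qquad \epsilon_{eig}\le d_0+\sqrt n\,e^{-L}.$$

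Take $L=\log n+O(1)$ for (b) and $L=\frac12\log n+O(1)$ for (c). ∎

The phantom is also visible to a coordinator that knows the true normal subspace. In case (a), the Courant–Fischer theorem gives a unit vector $w\perp\operatorname{range}A$ with $w^T\hat\Sigma w\ge cn$. Moreover $\langle w,\hat Y\rangle^2=\langle w,W\rangle^2\le n\delta^2$. The residual energy in this one direction therefore exceeds $cn/2$ for an expected fraction of time at least $c/(2\delta^2)$. With independent centered errors, Hoeffding's inequality would make this fraction exponentially small in $n$.

## 4 Evaluation

Our evaluation is analytical. Formula (3) gives:

| $H$ | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|
| $\mathcal R(L)$ | $0.383\,L^{3/2}$ | $0.282\,L^{1/2}$ | $0.332\,L^{1/6}$ |

The necessary growth is thus slow. For $H=1/2$, the smoother in Theorem 1 is a rescaled exponential moving average with time constant about $\delta^2/L$.

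Dropping any one of the following four hypotheses allows the phantom to be removed at a bounded rate.

- **Hard slack.** Without it, synchronous periodic sampling gives $\hat\Sigma=\Sigma$ at an arbitrarily low rate.
- **Roughness.** For $H>1$ the paths have finite expected variation. A dithered quantizer applied directly to $Y_i$ then gives (1) at a finite rate.
- **Irreducibility.** If the links form $k$ groups of identical signals, a common deterministic filter keeps the rank at most $k$.
- **Latency.** If $\tau=0$ and $\Sigma=AA^T$, the coordinator can poll all monitors whenever one reaches its slack. Then $\hat Y$ stays in the range of $A$. The $k$-dimensional factor process moves by at least $\delta$ between polls, so the rate is bounded independently of $n$.

## 5 Conclusion

At a bounded message rate, local filtering of rough, irreducibly mixed traffic adds a principal component whose variance is proportional to the size of the network. Smoothing followed by dithering removes it at the asymptotically least cost for holding protocols on rank-$k$ traffic.

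For predictive protocols, and for $\rho<1$, our bounds match only up to a constant factor. The results are asymptotic and are set in continuous time. They concern the expected covariance of the filtered streams themselves, and do not cover model-based corrections that a coordinator might apply afterwards.

## 6 Appendix

Throughout, $\|\cdot\|$ denotes an $L^2$ or Hilbert space norm. For an array, it is the square root of the sum of the squared norms of the entries.

### 6.1 Background

We use four standard facts.

**Wiener chaos [9].** Let $\beta$ be a standard $k$-dimensional Brownian motion on $[0,\tau]$. Its square-integrable functionals decompose orthogonally into chaoses of orders $j\ge0$. Chaos $j$ is isometric to the symmetric tensors in $(\mathbb R^k\otimes L^2[0,\tau])^{\otimes j}$. Chaos $1$ consists of the integrals $\int\langle h,d\beta\rangle$. If a functional depends only on the path $\langle a,\beta\rangle$, its tensors lie in $(a\otimes L^2[0,\tau])^{\otimes j}$.

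**Gaussian suprema [1].** Let $e$ be a continuous centered Gaussian process on $[0,1]$ with variance at most $\sigma^2$, and put $\mu=\mathbb E\max e$. Then $\mathbb P(\max|e|\ge a)\le2\exp(-(a-\mu)^2/2\sigma^2)$ for $a>\mu$. Moreover, $\mu$ is at most a constant times $\int_0^{2\sigma}\sqrt{\log\mathcal N(x)}\,dx$, where $\mathcal N$ is the covering number in the metric $\|e(t)-e(t')\|$.

**Outer functions [4, 11].** The right shifts of a function in $L^2(0,\infty)$ span a dense subspace if its Laplace transform is outer. This applies to $g$, whose transform is a multiple of $(p+\frac12)^{-H-1/2}$.

**Banach's indicatrix [13].** If $x$ is absolutely continuous on an interval, then $\int\#\{t:x(t)=z\}\,dz=\int|x'|$.

### 6.2 Analysis of the filter

#### 6.2.1 The cost of linear smoothing

Let $\mathcal D$ be the set of absolutely continuous $h\in L^2(0,\infty)$ with $h(0)=0$ and $h'\in L^2$. Define

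$$\kappa(s)=\inf\{\|h'\|:\ h\in\mathcal D,\ \|h-g\|\le s\}.$$

**Lemma 4.** *For small $s$ the infimum is attained, and as $s\to0$,*

$$\kappa(s)^2\sim HG\bigl((1-H)G/s^2\bigr)^{(1-H)/H}.$$

*Consequently, as $L\to\infty$,*

$$\delta^{1/H}\,\frac{\kappa(\delta/\sqrt{2L})}{\delta\sqrt{2\pi}}\sim\mathcal R(L). \tag{4}$$

*Proof.* The sine transform $\tilde h(\xi)=\sqrt{2/\pi}\int_0^\infty h(v)\sin(\xi v)\,dv$ is unitary. It maps $\mathcal D$ onto $\{\tilde h\in L^2:\xi\tilde h\in L^2\}$, with $\|h'\|=\|\xi\tilde h\|$. Writing $\nu=H+\frac12$, we have

$$\tilde g(\xi)^2=\frac{2\Gamma(\nu)^2}{\pi\Gamma(2H)}\,\frac{\sin^2(\nu\arctan2\xi)}{(\xi^2+1/4)^{\nu}}.$$

Thus $\xi^{2H+1}\tilde g(\xi)^2$ is bounded and tends to $c_H=(2G/\pi)\sin\pi H$ as $\xi\to\infty$.

For $b>0$, the function $h_b$ with $\tilde h_b=\tilde g/(1+\xi^2/b^2)$ minimizes $\|h-g\|^2+b^{-2}\|h'\|^2$. It therefore attains $\kappa(s_b)$, where $s_b=\|h_b-g\|$. Substitute $\xi=bx$ and let $b\to\infty$. Dominated convergence gives

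$$b^{2H}s_b^2\to c_H\int_0^\infty\frac{x^{3-2H}\,dx}{(1+x^2)^2}=(1-H)G,$$

$$b^{2H-2}\|h_b'\|^2\to c_H\int_0^\infty\frac{x^{1-2H}\,dx}{(1+x^2)^2}=HG.$$

Since $s_b$ is continuous in $b$, it takes all small positive values. Eliminating $b$ proves the lemma. ∎

#### 6.2.2 Proof of Theorem 1

Fix $\zeta\in(0,\frac12)$. Asymptotic notation in this proof refers to $s\to0$.

**Construction.** Take a minimizer for $\kappa(s)$, and let $h$ be its rescaling to norm $1$. Since $\|g\|=1$, the angle between $h$ and $g$ is at most $\arcsin s$. Hence

$$\|h-g\|\le(1+o(1))s,\qquad \|h'\|\le(1+o(1))\kappa(s).$$

Put $x_i(t)=\int_{-\infty}^th(t-t')\,dB_i(t')$ and $e_i=Y_i-x_i$. The shifts of $g$ span a dense subspace, so $x_i(t)$ is a function of the past of $Y_i$. Also $\operatorname{Cov}x(t)=\Sigma$. Because $h(0)=0$, the path $x_i$ is absolutely continuous, and $x_i'(t)$ is centered Gaussian with standard deviation $\|h'\|$.

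In each slot $[j,j+1)$, monitor $M_i$ draws a fresh uniform $U\in[0,1)$. Let $q_w(z)$ be the point of $2w(\mathbb Z+U)$ nearest to $z$. For fixed $z$, the error $q_w(z)-z$ is uniform on $[-w,w]$. The monitor also simulates a send-on-delta filter $y_i^*$, restarted at time $j$. With $e_i^*(t)=\max_{[j,t]}|e_i|$, it sets

$$\hat Y_i(t)=\begin{cases}q_{(1-\zeta)\delta}(x_i(t))&\text{if } e_i^*(t)<\zeta\delta,\\ q_{\zeta\delta}(x_i(t))&\text{if }\zeta\delta\le e_i^*(t)<(1-\zeta)\delta,\\ y_i^*(t)&\text{otherwise.}\end{cases}$$

We take the right-continuous version, and the monitor sends the new value at each change. All three modes respect the slack.

**The last two modes are rare.** We have $\|e_i(t+u)-e_i(t)\|=O(\kappa(s)u^H)$ for $u\le1$, and $\kappa(s)$ is polynomial in $1/s$. The entropy bound gives $\mathbb E\max_{[0,1]}e_i=O(s\sqrt{\log(1/s)})$. Let $p_2$ and $p_3$ be the probabilities that $e_i^*$ reaches $\zeta\delta$ and $(1-\zeta)\delta$ in a given slot. Then $p_2\to0$, and for small $s$,

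$$p_3\le\exp\bigl(-(1-\zeta)^3\delta^2/2s^2\bigr).$$

**Rate.** Given $Y$, Banach's formula bounds the expected number of changes of $q_w(x_i)$ in a slot by $\frac1{2w}\int|x_i'|$.

The filter $y_i^*$ changes at most $1+(V/\delta)^{2/H}$ times in a slot, where $V$ is the Hölder seminorm of $Y_i$ of order $H/2$ on that slot. By Kolmogorov's criterion, $V$ has all moments. Slot boundaries and mode switches add at most three messages.

Using Cauchy–Schwarz for the second mode, we obtain

$$r\le\frac{\sqrt{2/\pi}\,\|h'\|}{2(1-\zeta)\delta}+\frac{\sqrt{p_2}\,\|h'\|}{2\zeta\delta}+O(1)\le\frac{(1+o(1))\,\kappa(s)}{(1-\zeta)\,\delta\sqrt{2\pi}}. \tag{5}$$

**Covariance.** At a fixed time, write $\hat Y_i=x_i+Q_i+X_i$. Here $Q_i$ is the quantization error in the first two modes, $X_i=y_i^*-x_i$ in the third, and each is zero otherwise.

Both $x$ and $X$ are functions of $Y$. Given $Y$, the $Q_i$ are independent and centered, with variance at most $d_0=(1-\zeta)^2\delta^2/3$. Their unconditional variances are equal. Therefore

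$$\mathbb E\,\hat Y\hat Y^T=\Sigma+(\mathbb EQ_1^2)I+\mathbb E\,(xX^T+Xx^T+XX^T).$$

We have $|X_i|\le\delta+|e_i|$, and $X_i\ne0$ with probability at most $p_3$. By Hölder's inequality, each entry of the last term is $O(p_3^{1-\zeta})$. For small $s$ this is at most $\exp(-(1-\zeta)^5\delta^2/2s^2)$.

Average over time and choose $s=(1-\zeta)^{5/2}\delta/\sqrt{2L}$. This gives the stated form of $\hat\Sigma$. By (5) and Lemma 4, the load is at most $(1+\varepsilon)\mathcal R(L)$ when $\zeta$ is small and $L$ is large. ∎

### 6.3 Analysis of arbitrary protocols

We now prove Theorem 2. Put $\eta=e^{-L/2}$, so that $\hat\lambda_{k+1}\le n\eta^2$, and fix a small $\zeta>0$. Asymptotic notation refers to $L\to\infty$. It may depend on $\zeta$ and on the fixed parameters of the theorem, but it is uniform in $n,m,A,\Sigma$ and the protocol.

Realize $B$ as $\sqrt\rho\,AB^0+B^1$. Here $B^0$ is a standard Brownian motion in $\mathbb R^k$, and $B^1$ is independent of it with covariance $\Sigma-\rho AA^T$. Let $T$ be uniform on $[0,m]$ and independent of everything else, so that $\hat\Sigma=\mathbb E\,\hat Y(T)\hat Y(T)^T$. The recent innovations

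$$\beta(v)=B^0(T)-B^0(T-v),\qquad 0\le v\le\tau,$$

form a standard Brownian motion. It is independent of the collection consisting of $T$, $\omega$, $B^1$ and the increments of $B^0$ before $T-\tau$.

By locality, $\hat Y_i(T)$ is a function of that collection and of $\langle a_i,\beta\rangle$. Thus $\mathbb E[\hat Y_i(T)\mid\beta]$ depends only on $\langle a_i,\beta\rangle$. Let $N_i$ be its projection onto the chaoses of order at least $2$. Since

$$\mathbb E[Y_i(T)\mid\beta]=\sqrt\rho\int_0^\tau g(v)\,\langle a_i,d\beta(v)\rangle$$

lies in the first chaos, $N_i$ is also the corresponding projection of $\mathbb E[W_i(T)\mid\beta]$.

Let $\hat C$ be the orthogonal projector onto the span of eigenvectors $k+1,\dots,n$ of $\hat\Sigma$. Conditional expectation and chaos projection are contractions, so

$$\|w^T\hat CN\|\le\|w^T\hat C\hat Y(T)\|\le\eta\sqrt n\,|w|\qquad(w\in\mathbb R^n). \tag{6}$$

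#### 6.3.1 Absence of a phantom forces linearity

**Lemma 5.** *Let $Z$ be Gaussian with standard deviation $s$ and any mean. If $Z=X+X'$ with $|X|\le\delta$ and $\|X'\|=O(\eta)$, then $s\le(1+o(1))\delta/\sqrt{2L}$.*

*Proof.* By Chebyshev's inequality, $\mathbb P(|Z|>\delta+1/L)=O(L^2e^{-L})$. This probability is at least the standard normal upper tail at $(\delta+1/L)/s$. Hence $(\delta+1/L)/s\ge(1-o(1))\sqrt{2L}$. ∎

For a centered functional $F$ of $\beta$, expand the $\mathbb R^k$ factor in the first slot of each of its tensors. Call the resulting components $\partial_1F,\dots,\partial_kF$. They lie in a common Hilbert space, and $F\mapsto\nabla F=(\partial_qF)_q$ is a linear isometry. Since $N_i$ depends only on $\langle a_i,\beta\rangle$,

$$\Pi_i\nabla N_i=0. \tag{7}$$

**Lemma 6.** *Let $z_1,\dots,z_k$ lie in the sum of the chaoses of order at least $2$, and put $J_{qp}=\partial_qz_p$. Then $\|J^\circ\|^2\ge\frac{k-1}{2k}\|J\|^2$.*

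*Proof.* Expand the $\mathbb R^k$ factor in the second slot as well. This gives components $X_{pql}$ of $z_p$, with $\|X\|=\|J\|$. Put

$$U_l=\sum_pX_{ppl},\qquad V_q=\sum_pX_{pqp},\qquad x=\|\operatorname{tr}J\|=\|U\|.$$

The tensors are symmetric, so $X_{pql}$ is obtained from $X_{plq}$ by swapping the first two time variables. Hence $\|V\|=x$.

The array $X'_{pql}=\mathbf 1_{p=q}U_l+\mathbf 1_{p=l}V_q$ satisfies

$$\langle X,X'\rangle=2x^2,\qquad \|X'\|^2=2kx^2+2\sum_p\langle U_p,V_p\rangle\le2(k+1)x^2.$$

By Cauchy–Schwarz, $x^2\le\frac{k+1}2\|J\|^2$. The claim follows from $\|J^\circ\|^2=\|J\|^2-x^2/k$. ∎

**Lemma 7.** *Uniformly in $w\in\mathbb R^n$, we have $\|w^TN\|=O(\eta\sqrt n\,|w|)$.*

This extends (6) from the residual directions to all directions.

*Proof.* We first locate the principal subspace. For a unit vector $w$ in the range of $\hat C$, write

$$n^{-1/2}w^TY(T)=-n^{-1/2}w^TW(T)+n^{-1/2}w^T\hat Y(T).$$

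The left side is Gaussian with variance at least $\rho|A^Tw|^2/n$. On the right, the first term is bounded by $\delta$ and the second has norm at most $\eta$. Lemma 5 bounds the operator norm of $\hat CA$, and since $k$ is fixed,

$$\|\hat CA\|_F^2=O(n/L). \tag{8}$$

Taking $J=b'b^T$ in (2), with $b,b'$ orthonormal, shows that $A^TA\succeq\gamma nI$. For large $L$, the matrix $(I-\hat C)A$ therefore has rank $k$, and its range is that of $I-\hat C$. We can thus write

$$N=(I-\hat C)Az+\hat CN, \tag{9}$$

where $z_1,\dots,z_k$ are linear combinations of the $N_i$.

Define $J$ as in Lemma 6. Then $\|J\|=\|z\|$ and $\nabla\langle a,z\rangle=Ja$. Let $c_i$ be the $i$-th row of $\hat CA$. By (7) and (9),

$$\Pi_iJa_i=\Pi_iJc_i-\Pi_i\nabla(\hat CN)_i.$$

Take the inner product with $\Pi_iJa_i$ and average over $i$:

$$\frac1n\sum_i\|\Pi_iJa_i\|^2\le\frac{\|J\|^2}n\sum_i|c_i|+\sum_{p,q,l}\Bigl|\Bigl\langle J_{qp},\ \partial_l\,\frac1n\sum_i(\Pi_i)_{lq}\,a_{ip}\,(\hat CN)_i\Bigr\rangle\Bigr|.$$

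By (8), the first term on the right is $o(1)\|J\|^2$. The coefficients $(\Pi_i)_{lq}a_{ip}$ lie in $[-1,1]$, so (6) bounds the second term by $k^3\eta\|J\|$.

Inequality (2) extends to matrices with Hilbert space entries, by expansion in an orthonormal basis. Together with Lemma 6, it bounds the left side below by $\frac\gamma4\|J\|^2$. We conclude that $\|z\|=\|J\|=O(\eta)$.

The lemma now follows from (9), (6) and $\|A\|_F=\sqrt n$. ∎

#### 6.3.2 Linearity costs messages

**Choosing a group.** Partition the unit sphere of $\mathbb R^k$ into $M=M(k,\zeta)$ cells of diameter at most $\zeta$, and group the monitors by the cell containing $a_i$. The groups of size below $\zeta n/M$ contain at most $\zeta n$ monitors altogether. Hence some group $S$ has $|S|\ge\zeta n/M$ and average rate at most $r/(1-\zeta)$.

A subscript $S$ will denote an average over this group. Then $|a_S|\ge1-\zeta$, and Lemma 7 gives $\|N_S\|=O(\eta)$. Write

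$$\mathbb E[W_S(T)\mid\beta]=\Phi(\beta)=\mu+\int_0^\tau\langle\psi,d\beta\rangle+N_S. \tag{10}$$

Since $|\Phi|\le\delta$, Lemma 5 gives $\|\psi\|\le s_L$ for some $s_L=(1+o(1))\delta/\sqrt{2L}$.

The first-chaos kernel of $\mathbb E[\hat Y_S(T)\mid\beta]$ is

$$h=\sqrt\rho\,g\,a_S+\psi.$$

We extend $h$ by zero to negative arguments, and put $\alpha=(1-\zeta)\sqrt\rho$.

**What a message can change.** Set $\hat Y(t)=Y(t)$ for $t<0$, and fix $0<u\le\tau$. For a holding protocol, let $Z_i=\hat Y_i(T-u)$. For a predictive protocol, let $Z_i$ be the forecast of $\hat Y_i(T)$ made at time $T-u$, clipped to the interval $Y_i(T-u)\pm(1+\zeta)\delta$. In both cases take $Z_i=Y_i(T-u)$ if $T<u$.

Let $\mathcal E_i$ be the event that $T<u$ or that $M_i$ sends during $(T-u,T]$. If $r_i$ is the rate of $M_i$, then $\mathbb P(\mathcal E_i)\le(r_i+1)u$. With $D_i=|Y_i(T)-Y_i(T-u)|$, both cases satisfy

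$$|\hat Y_i(T)-Z_i|\le2(1+\zeta)\delta\,\mathbf 1_{\mathcal E_i}+(D_i-\zeta\delta)_+ .$$

On $\mathcal E_i$ this is the triangle inequality. Off $\mathcal E_i$, only the clipping can separate $Z_i$ from $\hat Y_i(T)$.

Moreover $\mathbb E(D_i-\zeta\delta)_+\le(\zeta\delta)^{1-1/H}\,\mathbb ED_i^{1/H}=O(u)$. Averaging over $S$ and applying Jensen's inequality, we get

$$\sqrt{\pi/2}\;\mathbb E\bigl|\mathbb E[\hat Y_S(T)-Z_S\mid\beta]\bigr|\le(K+O(1))\,u,\qquad K:=\frac{1+\zeta}{1-\zeta}\sqrt{2\pi}\,\delta r. \tag{11}$$

**Holding protocols.** Take $u=\eta$, and let $\beta^*(v)=B^0(T-u)-B^0(T-u-v)$ for $0\le v\le\tau$. The laws of $T$ and $T-u$ differ by at most $u$ in total variation, and $|W_S|\le\delta$. Therefore

$$\mathbb E[W_S(T-u)\mid\beta^*]=\Phi(\beta^*)+O(u).$$

The pair $(W_S(T-u),\beta^*)$ is independent of $\beta|_{[0,u]}$. Also $\beta^*(v)=\beta(v+u)-\beta(u)$ for $v\le\tau-u$. Conditioning $W_S(T-u)$ on $\beta$ is thus the same as conditioning it on $\beta^*|_{[0,\tau-u]}$. By (10),

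$$\mathbb E[W_S(T-u)\mid\beta]=\mu+\int_u^\tau\langle\psi(v-u),d\beta(v)\rangle+O_{L^2}(\eta).$$

We also have $\mathbb E[Y_S(T-u)\mid\beta]=\sqrt\rho\int_u^\tau g(v-u)\langle a_S,d\beta(v)\rangle$. Combining these identities gives

$$\mathbb E[\hat Y_S(T)-Z_S\mid\beta]=\int_0^\tau\langle h(v)-h(v-u),d\beta(v)\rangle+O_{L^2}(\eta).$$

The integral is centered Gaussian, so its standard deviation is $\sqrt{\pi/2}$ times its mean absolute value. Since $u=\eta$, (11) yields

$$\|h-h(\cdot-u)\|_{L^2[0,\tau]}\le(K+O(1))\,u. \tag{12}$$

We now build a competitor for $\kappa$. For $0\le v\le\tau$, set

$$f(v)=\frac1u\int_{v-u}^v\frac{\langle h(v'),a_S\rangle}{\sqrt\rho\,|a_S|^2}\,dv'.$$

Then $f(0)=0$. Averaging over shifts is a contraction and changes $g$ by $O(u^H)$. Together with (12), this gives, in $L^2[0,\tau]$,

$$\|f-g\|\le s_L/\alpha+O(\eta^H),\qquad \|f'\|\le K/\alpha+O(1).$$

Let $\chi:[0,\infty)\to[0,1]$ be a fixed smooth function equal to $1$ on $[0,\tau/2]$ and to $0$ beyond $\tau$. The function $\chi f+(1-\chi)g$ lies in $\mathcal D$ and is within $(1+o(1))s_L/\alpha$ of $g$. Its derivative is

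$$\chi f'+(1-\chi)g'+\chi'(f-g),$$

which has norm at most $K/\alpha+O(1)$. Hence

$$\kappa\bigl((1+o(1))s_L/\alpha\bigr)\le K/\alpha+O(1).$$

By Lemma 4, $K\ge(1-o(1))\,\alpha^{1/H}\kappa(\delta/\sqrt{2L})$. The definition of $K$ and (4) now give

$$R\ge(1-o(1))\,\frac{(1-\zeta)^{1+1/H}}{1+\zeta}\,\rho^{1/(2H)}\,\mathcal R(L).$$

Choosing $\zeta$ small proves the first claim of Theorem 2.

**Predictive protocols.** Here $\mathbb E[Z_S\mid\beta]$ depends only on the increments of $\beta$ over $[u,\tau]$. Thus

$$\mathbb E[\hat Y_S(T)-Z_S\mid\beta]=\int_0^u\langle h,d\beta\rangle+X+N_S,$$

where $X$ is independent of the integral. Adding an independent variable to a centered Gaussian cannot decrease its mean absolute value. By (11),

$$\alpha\|g\|_{L^2[0,u]}-s_L\le\|h\|_{L^2[0,u]}\le(K+O(1))u+O(\eta).$$

As $u\to0$, we have $\|g\|^2_{L^2[0,u]}\sim u^{2H}/\Gamma(2H+1)$. Choose

$$u=\bigl(2s_L\sqrt{\Gamma(2H+1)}/\alpha\bigr)^{1/H},$$

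which makes the left side $(1-o(1))s_L$. Since $s_L/u\to\infty$ and $\eta=o(s_L)$, we obtain

$$K\ge(1-o(1))\,\frac{s_L}u=(1-o(1))\,\theta_H\,\alpha^{1/H}\kappa(s_L),$$

where

$$\theta_H=\bigl(2\sqrt{\Gamma(2H+1)}\bigr)^{-1/H}\lim_{s\to0}\frac{s^{1-1/H}}{\kappa(s)}.$$

By Lemma 4 the limit exists and is positive. For $H=1/2$ we have $\kappa(s)\sim1/(2s)$, so $\theta_{1/2}=1/2$. Converting $K$ to $R$ as before completes the proof of Theorem 2. ∎
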